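\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\title{Channel Balance Costs No Throughput for Circulation Demands When All Loop-Free Paths Are Allowed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payment channel networks move cryptocurrency transactions off the blockchain. Unlike a communication link, a channel must carry equal amounts in its two directions in the long run. In the queueing model of Varma and Maguluri \cite{VM}, this requirement is enforced by prices that can be negative, and the resulting throughput optimal algorithm has to solve an NP-hard path problem.

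In this paper, we ask how much throughput the requirement costs, compared with a packet network having the same capacities. If the demand is a circulation, which is necessary, and all loop-free paths are allowed, it costs none. With the same paths and i.i.d.\ arrivals of finite variance, we obtain a throughput optimal algorithm that routes by Dijkstra's algorithm with nonnegative prices and settles all channels on-chain at rare common times. This solves the low-complexity problem left open in \cite{VM}. For arbitrary arrivals, we convert any packet routing algorithm online into a payment routing algorithm. Its queues stay bounded without rebalancing whenever the packet queues and the agents' net positions do. In contrast, shortest path routing with the prices of \cite{VM} truncated at zero can be unstable at arbitrarily small load, for each fixed value of their congestion parameter. Finally, with a hop limit as part of the input, membership in the capacity region is NP-complete.
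\end{abstract}

\section{Introduction}
A public blockchain confirms few transactions per second. Payment channel networks such as Lightning \cite{lightning} get around this by letting two agents lock funds in a channel and pay each other out of those funds. Agents without a common channel pay along a path chosen by the sender. A channel can move only a limited amount per time slot, and in the long run it must be \emph{balanced}, carrying as much in one direction as in the other. Any excess has to be settled on the blockchain, an expensive operation called on-chain rebalancing.

Balance is possible only if the demand is a \emph{circulation}, meaning that every agent sends as much as it receives \cite{spider}. Even then it constrains the routes. Suppose that Alice, Bob and Chris form a triangle of channels, each able to move \$1 per slot in each direction. In every slot Alice owes Bob \$1, Bob owes Chris \$1, and Chris owes Alice \$1. A packet network could use the three direct links. A payment network cannot, since all the money would travel clockwise. If Chris instead pays Alice through Bob, every channel is balanced and no capacity is exceeded.

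In a large network, such detours compete with other traffic and may run into agents that the payment has already visited. One might therefore expect balance to cost some throughput. It also appears to cost computation. The algorithm of \cite{VM} gives a negative price to the underused direction of a channel, and finding a cheapest loop-free path in the presence of negative cycles is NP-hard. That paper leaves open whether a low-complexity closed loop algorithm can be throughput optimal. It also leaves open the throughput of a heuristic that replaces negative prices by zero.

We approach both problems through a question that, to our knowledge, has not been asked. \emph{Is there a circulation demand that a packet network can carry, but a payment network with the same capacities cannot?}

\textbf{Main Contributions:} We work in the model of \cite{VM}. All loop-free paths are allowed in the first four results.
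\begin{enumerate}
\item We show that there is no such demand (Theorem \ref{thm:region}). The capacity region is thus described by a linear program of polynomial size. Moreover, circular self-payments never enlarge the region, and in the fluid model they never save on-chain rebalancing (Proposition \ref{prop:exchange}).
\item For i.i.d.\ arrivals of finite variance, we give a throughput optimal closed loop algorithm with nonnegative prices (Theorem \ref{thm:dijkstra}). It needs one run of Dijkstra's algorithm per sender per slot, and its routing does not use the arrival rates. On-chain rebalancing takes place at rare times common to all channels.
\item For arbitrary arrivals, we show that the queues can be kept bounded without on-chain rebalancing exactly when the agents' net positions are bounded and the packet network can be kept bounded. The reduction to packet routing is online (Theorem \ref{thm:wrapper}).
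\item For each fixed value of its congestion parameter, the shortest path form of the heuristic in \cite{VM} can be unstable at an arbitrarily small fraction of capacity, for all values of its other parameters (Theorem \ref{thm:truncation}).
\item Under a hop limit given as part of the input, membership in the capacity region is NP-complete, even when capacities are too large to matter (Theorem \ref{thm:hop}).
\end{enumerate}

\textbf{Notation:} Vectors are in bold, vector inequalities are componentwise, and $[u]^+=\max\{u,0\}$. The reverse of an arc $e$ is $\bar e$. A vector $\mathbf s$ on the arcs is \emph{symmetric} if $s_e=s_{\bar e}$ for all $e$. For a vector $\mathbf f$ indexed by arcs or by ordered pairs of agents, $(\dv\mathbf f)_i=\sum_j(f_{ij}-f_{ji})$.

\section{Related Work}
This section covers earlier work on routing payments, on circular rebalancing, and on the queueing methods that we use.

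Spider \cite{spider} formulates balanced routing as a linear program with one variable per path. It shows that every circulation can be routed when capacities are large enough. Varma and Maguluri \cite{VM} introduce the stochastic model used here, identify its capacity region as a region of this form, and stabilize it by a MaxWeight rule. Sankagiri and Hajek \cite{debt} prove convergence of a pricing protocol for elastic demand, with negative prices and capacities that do not bind. Sivaraman et al.\ \cite{topology} study throughput and deadlocks for a given list of paths. The closest efficient algorithm is that of Celer \cite{celer}, a backpressure rule with an imbalance term. It is throughput optimal for a region defined by arc flows. There, payments are forwarded hop by hop and are not required to follow loop-free paths. In our setting the sender fixes a loop-free path when the payment arrives.

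Dandekar et al.\ \cite{dandekar} observed that credit network states which differ by a circulation support the same transactions, and Pickhardt \cite{pickhardt} develops the geometry of this equivalence. These results concern feasibility under deposit limits. They do not account for the rate at which a detour uses a channel, which is our subject. Revive \cite{revive} restores balance by additional payments around cycles. Our exchange argument is a form of classical cycle cancelling \cite{amo} in which the cycle is absorbed into an existing payment.

The quadratic drift argument is due to Tassiulas and Ephremides \cite{te}; see \cite{sy} for its relation to duality. Virtual queues that go negative because matches are made in advance were used by Nazari and Stolyar \cite{ns}. Our counters are of this kind. The new point is that their negative parts can be left out of both the prices and the Lyapunov function, since a cut argument controls them on every sample path. Source routing of packets under adversarial arrivals is studied in \cite{afgz}. Instability at arbitrarily small load is known for other systems, such as FIFO queueing networks \cite{bramson}.

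\section{Model and Definitions}
We first recall the model of \cite{VM} and define the packet network to which it will be compared. We then compare their capacity regions.

\subsection{The Model}
The network is a connected simple graph with a set $V$ of $n\ge2$ agents and with $m$ channels. Each channel gives two opposite arcs, and $E$ is the set of these $2m$ arcs. The capacities $c_e=c_{\bar e}$ are positive integers, and the largest is $c_{\max}$. Paths and cycles are directed and repeat no vertex. Except in Section \ref{sec:hop}, the set $P_{ij}$ of allowed paths consists of all paths from $i$ to $j$. We will often use the following operation.

\emph{Splicing.} Suppose that $p\in P_{ij}$ contains $e$, and that $\pi$ is a path from the tail of $e$ to its head which avoids $e$. Replacing $e$ by $\pi$ and erasing loops gives a path in $P_{ij}$ whose arcs lie in $(p\setminus\{e\})\cup\pi$.

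A \emph{routing} of a demand matrix $\vlam\ge0$ is a vector $\mathbf x\ge0$ with $\sum_{p\in P_{ij}}x_p=\lambda_{ij}$ for all $i\ne j$. Its \emph{load} is $y_e=\sum_{p\ni e}x_p$, and it satisfies $\dv\mathbf y=\dv\vlam$.

In slot $t=0,1,\dots$, a matrix $\mathbf a(t)$ of nonnegative integer payments arrives, with total $A(t)=\sum_{i\neq j}a_{ij}(t)$. The algorithm chooses a routing of $\mathbf a(t)$, with load $\mathbf y(t)$, and on-chain amounts $\mathbf r(t)\ge0$. The queues start empty and follow
\begin{equation}\label{eq:q}
q_e(t+1)=q_e(t)+y_e(t)-s_e(t)-r_e(t),\qquad s_e(t)=\min\{q_e(t),q_{\bar e}(t),c_e\}.
\end{equation}
Any $\mathbf r(t)$ that keeps the queues nonnegative is permitted. The \emph{imbalance} of $e$ is $z_e=q_e-q_{\bar e}$. The vector of \emph{net positions} and its peak size are
\[
\mathbf b(t)=\sum_{k<t}\dv\mathbf a(k),\qquad B_T=\max_{t\le T}\sum_{i\in V}[b_i(t)]^+ .
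\]
They do not depend on the routing. In the \emph{stochastic model}, the matrices $\mathbf a(t)$ are i.i.d.\ with mean $\vlam$, and their entries are independent with finite variance. We then write $\gamma^2=\E[A(t)^2]$.

The \emph{packet network} has the same graph, capacities and arrivals, but serves each arc on its own. Under loads $\tilde{\mathbf y}(t)$, its queues start empty and follow
\begin{equation}\label{eq:Q}
Q_e(t+1)=[Q_e(t)-c_e]^++\tilde y_e(t).
\end{equation}

\subsection{Stability and Capacity Region}
\begin{definition}[Stability \cite{VM}]
A family of algorithms weakly stabilizes the stochastic model if, for every $\epsilon>0$, one of its members satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_e r_e(t)\le\epsilon\ \text{ a.s.},\qquad
\lim_{D\to\infty}\lim_{t\to\infty}\mathbb P\Big(\sum_e q_e(t)\ge D\Big)=0 .
\]
The family is throughput optimal if it does so whenever some family does.
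\end{definition}

Define
\begin{align*}
\C&=\{\vlam:\ \text{some routing of $\vlam$ has a symmetric load }\mathbf y\le\mathbf c\},\\
\R&=\{\vlam:\ \text{some routing of $\vlam$ has load }\mathbf y\le\mathbf c\}.
\end{align*}
The set $\R$ is the usual multicommodity flow region of the packet network. The set $\C$ is the capacity region of the payment network. The only result of \cite{VM} that we use is its Proposition 1, which says that no family weakly stabilizes a rate $\vlam\notin\C$.

\begin{theorem}\label{thm:region}
If all loop-free paths are allowed, then
\[
\C=\R\cap\{\vlam:\dv\vlam=0\}.
\]
For rational $\vlam$, one can decide in polynomial time whether $\vlam\in\C$, and if so find a routing with symmetric load at most $\mathbf c$.
\end{theorem}

The idea is that the unused capacity is itself a circulation. A cycle of unused capacity offers a detour around the busier direction of each of its channels, so a routing that needs as little capacity as possible leaves none unused. The proof is in Appendix \ref{app:region}.

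\section{Throughput Optimal Routing}
Theorem \ref{thm:region} assumes that the demand rates are known. We now give a routing rule that reaches all of $\C$ without them.

\subsection{Routing Algorithm}
By \eqref{eq:q}, a channel serves only when \emph{both} of its sides are waiting. Let each channel also keep two counters, which are served together whenever \emph{either} side is waiting. Starting from $\mathbf h(0)=0$, set
\begin{equation}\label{eq:h}
h_e(t+1)=h_e(t)-\hat s_e(t)+y_e(t),\qquad \hat s_e(t)=\min\big\{\max\{h_e(t),h_{\bar e}(t)\},\,c_e\big\}.
\end{equation}
A negative counter records service that its direction has been granted and has not yet used. Algorithm \ref{alg:dijkstra} offers that direction for free.

\begin{algorithm}[ht]
\caption{Routing with nonnegative prices}\label{alg:dijkstra}
\begin{algorithmic}
\STATE \textbf{Parameter:} $\beta\in[0,1)$ \qquad \textbf{Input:} $\mathbf q(t),\mathbf h(t),\mathbf a(t)$
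\STATE Give each arc the price $w_e(t)=[h_e(t)+1]^+$.
\STATE Send each $a_{ij}(t)$ along one cheapest path in $P_{ij}$, breaking ties by any fixed rule.
\STATE Update $\mathbf h$ by \eqref{eq:h}, and set $\mathbf r(t)=0$.
\STATE Toss one independent coin. With probability $\beta$, reset: $\mathbf r(t)\leftarrow\mathbf q(t)+\mathbf y(t)-\mathbf s(t)$ and $\mathbf h(t+1)\leftarrow0$.
\end{algorithmic}
\end{algorithm}

A channel computes its prices from its own traffic and the common coin. One shortest path tree per sender suffices, so a slot takes $O(nm+n^2\log n)$ arithmetic operations.

\subsection{Throughput Optimality}
\begin{theorem}\label{thm:dijkstra}
Consider the stochastic model with $\vlam\in\C$ and all loop-free paths allowed, operating under Algorithm \ref{alg:dijkstra}. Put $\Delta=2m\big((c_{\max}+1)^2+\gamma^2\big)$ and $\Gamma=14m^2\sqrt\Delta$.
\begin{enumerate}
\item[(a)] If $\beta=0$, so that there is no on-chain rebalancing, then for all $T$,
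\begin{equation}\label{eq:sqrt}
\sum_e\E[q_e(T)]\le\Gamma\sqrt T .
\end{equation}
\item[(b)] If $\beta>0$, then $(\mathbf q,\mathbf h)$ is an irreducible, aperiodic and positive recurrent Markov chain on the states reachable from $0$. The on-chain rebalancing rate is at most $\Gamma\sqrt\beta$ almost surely, and in steady state $\sum_e\E[q_e]\le\Gamma/\sqrt\beta$.
\end{enumerate}
Hence the family indexed by $\beta\in(0,1)$ is throughput optimal.
\end{theorem}

The saving in computation does not weaken the backlog guarantee for small rebalancing rates $\epsilon$. Taking $\beta=(\epsilon/\Gamma)^2$ gives the bound $\Gamma^2/\epsilon$, where the bound in \cite{VM} is of order $\epsilon^{-2}$.

The main difficulty is that the prices ignore how negative a counter is, so a drift argument does not control the imbalance. The following property takes its place.

\begin{definition}[Thrifty Routing]
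A routing rule is thrifty if, in every slot $t$, it puts no load on the arcs of any cycle $Z$ such that $h_{\bar e}(t)\le-A(t)$ for all $e\in Z$.
\end{definition}

\begin{lemma}\label{lem:path}
Let $H_T=\max_{t\le T}\max_e h_e(t)$ and $A_T=\max_{t<T}A(t)$, with $A_0=0$. Under a thrifty rule with no on-chain rebalancing, every arrival sequence satisfies
\[
q_e(T)\le B_T+2m(H_T+A_T)\qquad\text{for all $e$ and $T$.}
\]
\end{lemma}

Appendices \ref{app:lemma} and \ref{app:dijkstra} contain the proofs of the lemma and the theorem. The steps are as follows.

\begin{proof}[Sketch of the Proof]
\leavevmode
\begin{itemize}
\item If a whole cycle is heavily imbalanced, its reverse is free, and no cheapest path uses an arc of the cycle. So the heavily imbalanced arcs never form a cycle.
\item Each such arc therefore lies in a cut across which little imbalance points the other way. The total imbalance across a cut is at most $B_T$. This leads to Lemma \ref{lem:path}.
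\item The function $\sum_e([h_e]^+)^2$ has drift at most $\Delta$ because $\vlam\in\R$, and $\mathbf b$ is a martingale because $\dv\vlam=0$. Maximal inequalities give \eqref{eq:sqrt}.
\item The process regenerates at each reset, which gives (b).\qedhere
\end{itemize}
\end{proof}

\section{The Fluid Analysis}
Here we extend Theorem \ref{thm:region} to demands that need on-chain rebalancing, and explain where the counters come from.

\subsection{The Fluid Model}
In the fluid version of \eqref{eq:q}, a load is sustainable if it equals $\mathbf s+\mathbf r$. Here $\mathbf s$ is a symmetric vector of service rates with $0\le\mathbf s\le\mathbf c$, and $\mathbf r\ge0$ is a vector of on-chain rates. This forces $\dv\mathbf r=\dv\vlam$. Given that condition, the equality can be relaxed to an inequality.

\begin{proposition}\label{prop:exchange}
Allow all loop-free paths. Let $\mathbf s\ge0$ be symmetric, let $\mathbf r\ge0$ satisfy $\dv\mathbf r=\dv\vlam$, and let $\mathbf x$ be a routing of $\vlam$ with load $\mathbf y\le\mathbf s+\mathbf r$. Then some routing $\mathbf x'$ of $\vlam$ has load exactly $\mathbf s'+\mathbf r'$, where $\mathbf s'$ is symmetric, $0\le\mathbf s'\le\mathbf s$ and $0\le\mathbf r'\le\mathbf r$. If $\mathbf x,\mathbf s,\mathbf r$ are integral, then $\mathbf x',\mathbf s',\mathbf r'$ can be taken integral.
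\end{proposition}

Suppose that a scheme sends payments along arbitrary walks, adds circular self-payments, and produces a sustainable load $\mathbf s+\mathbf r$. Deleting the self-payments and erasing loops gives a routing to which the proposition applies. So loop-free routing alone carries the same demand, with no more service and no more on-chain rebalancing on any arc.

The proposition also bounds the cost in path length. For a circulation, take $\mathbf r=0$ and $s_e=\max\{y_e,y_{\bar e}\}$. The balanced routing then has total load at most $2\sum_e y_e$, so the average number of hops at most doubles.

\subsection{Dual Interpretation}
This paragraph is for intuition only. The constraints that define $\R$ are inequalities, so their multipliers are nonnegative. Dual descent on them is the recursion \eqref{eq:Q}: subtract $c_e$, then add back enough to be nonnegative. The amounts added back on $e$ and $\bar e$ differ, and the imbalance is forgotten. The recursion \eqref{eq:h} adds back the same amount on both, namely the least amount that makes the larger counter nonnegative. Thus $[\mathbf h]^+$ acts as a multiplier for $\R$, while $h_e-h_{\bar e}$ remains equal to the imbalance.

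\section{Modified Routing Algorithm for Arbitrary Arrivals}
Lemma \ref{lem:path} makes no probabilistic assumption, and it lets us reuse any source routing algorithm for packets. Run such an algorithm on its own simulated queues \eqref{eq:Q}. In each slot it divides the arrivals into pieces and proposes a path for each piece. Algorithm \ref{alg:wrapper} departs from a proposal only along arcs with enough unused service.

\begin{algorithm}[ht]
\caption{From packet routing to payment routing}\label{alg:wrapper}
\begin{algorithmic}
\STATE \textbf{Input:} $\mathbf h(t)$ and the proposals of slot $t$
\STATE \textbf{Initialize:} $\mathbf g=\mathbf h(t)-\hat{\mathbf s}(t)$
\FOR{each piece, of size $a>0$ and with proposed path $p$}
\STATE Give cost $0$ to each arc with $g_e+a\le0$, cost $1$ to the other arcs of $p$, and cost $\infty$ to all remaining arcs.
\STATE Send the piece along a cheapest path $p'$ with the same endpoints as $p$.
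\STATE Add $a$ to $g_e$ for each $e\in p'$.
\ENDFOR
\STATE Set $\mathbf h(t+1)=\mathbf g$ and $\mathbf r(t)=0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:wrapper}
Allow all loop-free paths and fix any arrival sequence.
\begin{enumerate}
\item[(a)] For any packet routing algorithm, put $K_T=\max_{t\le T}\sum_eQ_e(t)$. Algorithm \ref{alg:wrapper} satisfies
\[
q_e(T)\le B_T+4mK_T\qquad\text{for all $e$ and $T$.}
\]
\item[(b)] Under any payment routing without on-chain rebalancing, $\sum_i[b_i(t)]^+\le\sum_eq_e(t)$, and the packet network with the same loads satisfies $\mathbf Q(t)\le\mathbf q(t)$.
\end{enumerate}
Thus the payment queues can be kept bounded without on-chain rebalancing if and only if $\mathbf b$ is bounded and the packet queues can be kept bounded.
\end{theorem}

The proof is in Appendix \ref{app:wrapper}.

\section{Truncated Prices and Restricted Paths}
We now show what can go wrong with a more obvious choice of nonnegative prices, and with a smaller set of paths.

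\subsection{Heuristic Implementation}
The algorithm of \cite{VM} has parameters $\alpha>1$, $\delta\in(0,1]$ and $M>c_{\max}$. It routes on cheapest paths for the prices
\begin{equation}\label{eq:ell}
\ell_e=z_e+\frac{\delta}{2\alpha c_e}(q_e+q_{\bar e}),
\end{equation}
and with probability $\delta$ it removes one unit on-chain from each queue longer than $M$. The \emph{truncated algorithm} uses $[\ell_e]^+$ in place of $\ell_e$. This is the routing heuristic of \cite[Sec.~VII]{VM} with one candidate path ($k=1$). We break ties in favor of fewer hops.

\begin{theorem}\label{thm:truncation}
There is a graph with the following property. For every $\alpha>1$ and $\rho\in(0,1)$, there are capacities and independent Poisson arrivals with $\vlam\in\rho\,\C$ such that, for all $\delta$ and $M$, the truncated algorithm started from empty queues has
\[
\mathbb P\Big(\liminf_{t\to\infty}\frac1t\sum_eq_e(t)>0\Big)>0 .
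\]
The same holds if its on-chain rebalancing is switched off. In particular, for no fixed $\alpha$ is the family indexed by $(\delta,M)$ throughput optimal on all networks.
\end{theorem}

In the example, a ring of wide channels could carry all the traffic. Congestion on some narrow channels sustains an imbalance of alternating sign along the ring. The imbalance terms in \eqref{eq:ell} would cancel along a ring path, but after truncation they add up. The ring then looks expensive in both directions, and the traffic stays on the narrow channels. Appendix \ref{app:truncation} gives the proof. The graph is very large, and we have not tried to shrink it.

\subsection{Hop Limits}\label{sec:hop}
Now let $P_{ij}$ consist of the paths with at most $L$ arcs, and define $\C$ and $\R$ with these paths. Membership in $\R$ remains a linear program of polynomial size, on $L+1$ layered copies of the vertex set.

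\begin{theorem}\label{thm:hop}
With $L$ as part of the input, deciding whether a rational $\vlam$ lies in $\C$ is NP-complete. This holds even for integer circulations in $\R$ with every capacity at least the total demand. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm with polynomial time per slot and no on-chain rebalancing respects the hop limit and satisfies \eqref{eq:sqrt} for all $\vlam\in\C$, even with $\Gamma$ replaced by any fixed polynomial in $n$, $c_{\max}$ and $\gamma$.
\end{theorem}

The proof is in Appendix \ref{app:hop}.

\section{Conclusion and Future Work}
When all loop-free paths are allowed, a payment network carries every circulation that the corresponding packet network carries. It does so with nonnegative prices and shortest path computations, and without circular payments. Truncating the MaxWeight prices does not achieve this for any fixed $\alpha$, and under hop limits the capacity region itself is hard to recognize.

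Several questions remain. The instance in Theorem \ref{thm:truncation} depends on $\alpha$, so we have not excluded that tuning $\alpha$ to the instance, or comparing several candidate paths, rescues the heuristic. It would be useful to replace the common reset in Algorithm \ref{alg:dijkstra} by a local rule. We also do not know whether the factor $m$ in Theorem \ref{thm:wrapper} is necessary.

\appendices
\section{Proofs of Proposition \ref{prop:exchange} and Theorem \ref{thm:region}}\label{app:region}
\begin{proof}[Proof of Proposition \ref{prop:exchange}]
Consider the triples $(\mathbf x',\mathbf s',\mathbf r')$ in which $\mathbf x'$ is a routing of $\vlam$ with load $\mathbf y'$, $\mathbf s'$ is symmetric, and
\[
0\le\mathbf s'\le\mathbf s,\qquad 0\le\mathbf r'\le\mathbf r,\qquad \dv\mathbf r'=\dv\vlam,\qquad \mathbf y'\le\mathbf s'+\mathbf r'.
\]
They form a nonempty compact set. Take any triple that minimizes $\sum_e(s'_e+r'_e)$. We show that its slack $\boldsymbol\sigma=\mathbf s'+\mathbf r'-\mathbf y'$ is zero.

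Suppose not. Since $\boldsymbol\sigma\ge0$ and $\dv\boldsymbol\sigma=0$, the slack is positive on all arcs of some cycle $Z$, possibly of length two. Let $\eta>0$ be small. If $\mathbf r'$ were positive on all of $Z$, we could lower it by $\eta$ along $Z$, contradicting minimality. So some $f\in Z$ has $r'_f=0$, and hence $s'_f\ge\sigma_f>0$. Put $e=\bar f$. If $\sigma_e>0$, we could lower $s'_e$ and $s'_f$ by $\eta$. So $\sigma_e=0$ and $y'_e\ge s'_e>0$, and some path $p\ni e$ has $x'_p>0$.

The path $Z\setminus\{f\}$ runs from the tail of $e$ to its head. It avoids $e$ because $\sigma_e=0$. Splice it into $p$ to get $p'$, and move $\eta$ units from $p$ to $p'$. The load on $e$ falls by $\eta$. Loads rise only on $Z\setminus\{f\}$, and by at most $\eta$, which the slack absorbs. Now $e$ and $f$ both have slack at least $\eta$, so we can lower $s'_e$ and $s'_f$ by $\eta$. This contradicts minimality.

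For integral data, minimize over integral triples and take $\eta=1$ in each step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:region}]
A symmetric load has zero divergence, which gives one inclusion. The other is Proposition \ref{prop:exchange} with $\mathbf s=\mathbf c$ and $\mathbf r=0$.

For the algorithm, first check that $\dv\vlam=0$. Then minimize $\sum_es'_e$ over symmetric $\mathbf s'\le\mathbf c$ and arc flows of value $\lambda_{ij}$ from $i$ to $j$ whose sum is at most $\mathbf s'$. This linear program has polynomial size and is feasible exactly when $\vlam\in\R$. Decompose each flow of an optimal solution into at most $2m$ paths and cycles, and discard the cycles. Every routing gives arc flows, so the resulting routing, together with $\mathbf s'$, is a minimizer in the preceding proof. Its load therefore equals $\mathbf s'$.
\end{proof}

\section{Proof of Lemma \ref{lem:path}}\label{app:lemma}
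We first record three facts about the counters, valid for any routing when there is no rebalancing:
\begin{align}
\max\{h_e,h_{\bar e}\}&\ge\hat s_e\ge0,\label{eq:f1}\\
h_e-h_{\bar e}&=z_e,\label{eq:f2}\\
h_e-\hat s_e&\le[h_e-c_e]^+ .\label{eq:f3}
\end{align}
Fact \eqref{eq:f1} follows by induction, since service leaves the larger counter nonnegative. Fact \eqref{eq:f2} holds because $\mathbf s$ and $\hat{\mathbf s}$ are symmetric. For \eqref{eq:f3}, note that either $\hat s_e=c_e$ or $\hat s_e\ge h_e$.

\begin{proof}
Put $N=H_T+2A_T$. Call $e$ \emph{heavy} at time $t\le T$ if $z_e(t)>N$.

\textbf{Step 1:} The heavy arcs contain no cycle. This holds at time $0$. Suppose that it holds at time $t<T$, and that all arcs of a cycle $Z$ are heavy at time $t+1$. Since $y_e(t)\le A(t)$, each $e\in Z$ has $z_e(t)>H_T+A_T$. By \eqref{eq:f2}, $h_{\bar e}(t)<-A(t)$. The rule is thrifty, so $y_e(t)=0$ on $Z$. Then $z_e(t)\ge z_e(t+1)>N$ on $Z$, a contradiction.

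\textbf{Step 2:} We have $|z_e(t)|\le B_T+mN$ for $t\le T$. As $z_{\bar e}=-z_e$, it is enough to consider a heavy arc $e=(u,v)$. Let $S$ consist of $u$ and all vertices from which $u$ can be reached along heavy arcs. By Step 1, $v\notin S$. No heavy arc enters $S$, so each arc $f$ leaving $S$ has $z_f(t)\ge-N$. Service is symmetric, so $\dv\mathbf q(t)=\mathbf b(t)$, and
\[
\sum_{f\text{ leaving }S}z_f(t)=\sum_{i\in S}b_i(t)\le B_T .
\]
At most $m$ arcs leave $S$, and $e$ is one of them. The claim follows.

\textbf{Step 3:} Put $d_e=q_e-h_e$, which is symmetric by \eqref{eq:f2}. We have $d_e(0)=0$ and $d_e(t+1)=d_e(t)+\hat s_e(t)-s_e(t)$. If $s_e(t)=c_e$, then $d_e$ does not increase. Otherwise, name the two directions so that $s_e(t)=q_e(t)\le q_{\bar e}(t)$. Then $h_e(t)\le h_{\bar e}(t)$, and \eqref{eq:f1} gives
\[
d_e(t+1)=\hat s_e(t)-h_e(t)\le h_{\bar e}(t)-h_e(t)=|z_e(t)| .
\]
Hence $d_e(T)\le B_T+mN$, and
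\[
q_e(T)\le H_T+B_T+m(H_T+2A_T)\le B_T+2m(H_T+A_T).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:dijkstra}}\label{app:dijkstra}
\begin{proof}
(a) We first check that the rule is thrifty. There is nothing to prove if $A(t)=0$. Otherwise $A(t)\ge1$, and a cycle $Z$ as in the definition has $h_{\bar e}\le-1$ for all $e\in Z$. By \eqref{eq:f1}, $h_e\ge0$. So $w_{\bar e}=0$ and $w_e\ge1$ for $e\in Z$. For each $e\in Z$, the reverses of the other arcs of $Z$ form a path of price zero from the tail of $e$ to its head. Splicing it in makes any path through $e$ strictly cheaper. Thus no payment uses $e$.

It remains to bound the means of the three terms in Lemma \ref{lem:path}. Put $u_e=[h_e(t)]^+$ and $W(t)=\sum_eu_e^2$. By \eqref{eq:f3}, $[h_e(t+1)]^+\le[u_e-c_e]^++y_e(t)$. Since $y_e(t)\le A(t)$,
\[
W(t+1)-W(t)\le\sum_e\big(c_e^2+A(t)^2\big)+2\sum_eu_e\big(y_e(t)-c_e\big).
\]
Let $\mathbf y^*\le\mathbf c$ be the load of a routing of $\vlam$, and let $\E_t$ denote expectation given the history before slot $t$. Using $u_e\le w_e\le u_e+1$, we get
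\[
\E_t\sum_eu_ey_e(t)\le\E_t\sum_ew_ey_e(t)=\sum_{i\ne j}\lambda_{ij}\min_{p\in P_{ij}}\sum_{e\in p}w_e\le\sum_ew_ey^*_e\le\sum_e(u_e+1)c_e .
\]
So $\E_t[W(t+1)-W(t)]\le\Delta$. Therefore $W(t)+\Delta(T-t)$ is a nonnegative supermartingale for $0\le t\le T$, with initial value $\Delta T$. Its maximal inequality gives $\mathbb P(H_T\ge x)\le\Delta T/x^2$ for $x>0$, and so
\[
\E H_T\le\int_0^\infty\min\{1,\Delta T/x^2\}\,dx=2\sqrt{\Delta T}.
\]
Next, $A_T^2\le\sum_{t<T}A(t)^2$ gives $\E A_T\le\gamma\sqrt T\le\sqrt{\Delta T/2}$.

Finally, $\mathbf b$ is a martingale because $\dv\vlam=0$, and its increments have Euclidean norm at most $\sqrt2A(t)$. Doob's inequality gives $\E\max_{t\le T}\|\mathbf b(t)\|_2^2\le8\gamma^2T$. The entries of $\mathbf b$ sum to zero, so $\sum_i[b_i]^+=\frac12\|\mathbf b\|_1\le\frac12\sqrt n\|\mathbf b\|_2$. As $n\le2m$, we obtain $\E B_T\le\gamma\sqrt{2nT}\le\sqrt{2\Delta T}$.

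Lemma \ref{lem:path} now gives $\E q_e(T)\le\big(\sqrt2+(4+\sqrt2)m\big)\sqrt{\Delta T}\le7m\sqrt{\Delta T}$. Summing over the $2m$ arcs proves \eqref{eq:sqrt}.

(b) The pair $(\mathbf q,\mathbf h)$ is an integer-valued Markov chain that moves from every state to $0$ with probability at least $\beta$. This gives irreducibility on the states reachable from $0$, aperiodicity and positive recurrence.

Between resets, the chain is a fresh copy of the process in (a), run for an independent geometric time $J\ge1$ of mean $1/\beta$. By \eqref{eq:sqrt} and Jensen's inequality, the amount settled at a reset has mean at most $\Gamma\,\E\sqrt J\le\Gamma/\sqrt\beta$. By the renewal reward theorem, the on-chain rate is at most $\Gamma\sqrt\beta$ almost surely. The stationary law is that of the process in (a) at time $J-1$, which gives the bound on the queues.

Given $\epsilon>0$, any $\beta\in(0,1)$ with $\beta\le(\epsilon/\Gamma)^2$ meets both conditions for weak stability. No rate outside $\C$ is stabilizable, so the family is throughput optimal.
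\end{proof}

\section{Proof of Theorem \ref{thm:wrapper}}\label{app:wrapper}
\begin{proof}
(a) The proposed path has finite cost, so $p'$ does too. The counters of Algorithm \ref{alg:wrapper} obey \eqref{eq:h}.

We claim that $\mathbf h(t)\le\mathbf Q(t)$ for all $t$. Assume this at time $t$. Let $\mathbf G$ start the slot at $[\mathbf Q(t)-\mathbf c]^+$ and grow by $a$ along each proposed path, so that it ends at $\mathbf Q(t+1)$. Initially $\mathbf g\le\mathbf G$ by \eqref{eq:f3}. Whenever $g_e$ grows by $a$, either $e\in p$ and $G_e$ also grows by $a$, or the new value of $g_e$ is at most $0\le G_e$. This proves the claim, and so $H_T\le K_T$. Every piece is added to at least one packet queue, so $A_T\le K_T$ as well.

To see that the rule is thrifty, let $A(t)>0$ and let $Z$ be as in the definition. For $e\in Z$ and every piece of the slot, $g_{\bar e}+a\le h_{\bar e}(t)+A(t)\le0$. So $\bar e$ has cost $0$. By \eqref{eq:f1}, $g_e\ge0$ throughout the slot, so $e$ has cost at least $1$. Splicing shows, as before, that no cheapest path uses $e$. Lemma \ref{lem:path} now gives (a).

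(b) From $\dv\mathbf q=\mathbf b$ we get $[b_i]^+\le\sum_jq_{(i,j)}$, and we sum over $i$. If $Q_e\le q_e$, then $[Q_e-c_e]^+\le[q_e-c_e]^+\le q_e-s_e$. So $\mathbf Q\le\mathbf q$ by induction.
\end{proof}

\section{Proof of Theorem \ref{thm:truncation}}\label{app:truncation}
\begin{proof}
\textbf{Step 1 (The graph):} We use the standard greedy method for avoiding short cycles. In this step, cycles are undirected. Start with a ring on $n=12^{42}$ vertices, alternately called even and odd. Treat the ring edges one at a time. For the edge with even end $v_0$ and odd end $v_1$, pick vertices $v_2,v_3$ at distance more than $40$ from each other and from $v_0,v_1$ in the current graph. Add the edges $v_1v_2$, $v_2v_3$ and $v_3v_0$, and call $v_0v_1v_2v_3$ a \emph{square}.

We pick no vertex more than four times. Then at least $n/2$ vertices are always available, degrees are at most $12$, and a ball of radius $40$ has fewer than $12^{41}$ vertices. So each choice is possible.

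At every stage, each cycle other than a square has length at least $40$. To see this, consider a cycle that uses a new edge. If it also uses an old edge at $v_2$ or $v_3$, it contains an old path from that vertex to another of $v_0,\dots,v_3$, of length more than $40$. Otherwise it consists of the three new edges and an old path from $v_0$ to $v_1$. That path is either the ring edge, or forms with the ring edge an old cycle that is not a square. The claim follows by induction. At the end, the squares partition the edges.

\textbf{Step 2 (Capacities and demand):} In each square let $f_j=(v_j,v_{j+1})$, with indices modulo $4$. Fix an integer $\Lambda\ge1300\alpha$. Only adjacent agents pay each other, so we index demands by arcs. The rates are
\[
\lambda_{f_j}=2\Lambda,\quad\lambda_{\bar f_j}=\Lambda\quad(j=0,1,3),\qquad\lambda_{f_2}=4\Lambda,\quad\lambda_{\bar f_2}=3\Lambda .
\]
This is a circulation of total rate $16\Lambda n$. Ring channels are \emph{wide}, with capacity $\lceil16\Lambda n/\rho\rceil$. All other channels are \emph{narrow}, with capacity $1$. The ring alone can carry $\vlam/\rho$, so $\vlam\in\rho\,\C$ by Theorem \ref{thm:region}.

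\textbf{Step 3 (An event of positive probability):} Fix $\delta$ and $M$. Put $\theta=\delta/(2\alpha)<1/2$ and $\kappa=\theta\Lambda/(1+\theta)$, so that $800\theta\le\kappa\le\Lambda/3$. For an integer $T_0\ge4\Lambda/\theta$ and $t\ge1$, write $\tau=T_0+t-1$ and $\nu_e(t)=\sum_{k=1}^{t-1}(a_e(k)-\lambda_e)$.

Toss the rebalancing coins in advance for all arcs and slots. Let $R_e(t)$ count the successes on $e$ in slots $1,\dots,t-1$. Nothing is rebalanced in slot $0$, so $R_e(t)$ bounds the amount removed on-chain from $e$ before time $t$. This is all that we use about rebalancing. By the strong law of large numbers, for $T_0$ large the event
\begin{equation}\label{eq:good}
|\nu_e(t)|\le\theta\tau\quad\text{and}\quad R_e(t)\le2\delta\tau\qquad\text{for all $e$ and $t\ge1$}
\end{equation}
has positive probability. On this event, $a_e(t)\le4\Lambda+\theta(2\tau+1)\le4\theta\tau$.

Let $Y_e(t)$ be the total load placed on $e$ before time $t$. We will show that at all times $t\ge1$, each square has a number $X=X(t)$ with
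\begin{equation}\label{eq:cone}
0.6\,\kappa\tau\le X\le0.75\,\kappa\tau,\qquad
Y_e(t)-\nu_e(t)=\begin{cases}
2\Lambda\tau & e=f_0,f_1,f_3,\\
2\Lambda\tau-X & e=\bar f_0,\bar f_1,\bar f_3,\\
3\Lambda\tau+X & e=f_2,\\
3\Lambda\tau & e=\bar f_2.
\end{cases}
\end{equation}
Take $X(1)=\lceil0.6\,\kappa T_0\rceil<0.68\,\kappa T_0$. Require the arrivals in slot $0$ to equal the values listed in \eqref{eq:cone} for $t=1$. This has positive probability and is independent of \eqref{eq:good}. All prices are zero in slot $0$, so each payment takes its direct arc, and \eqref{eq:cone} holds at $t=1$. From now on we work on the intersection of the two events. Assume that \eqref{eq:cone} holds in every square up to time $t$.

\textbf{Step 4 (The routes in slot $t$):} Compare each queue with the value listed for its arc in \eqref{eq:cone}. By \eqref{eq:good}, the resulting error in $z_e$ is at most $2\theta\tau+2\delta\tau=(2+4\alpha)\theta\tau$. On a narrow channel, the error in $q_e+q_{\bar e}$ is at most $2\theta\tau+2\tau+4\delta\tau\le7\tau$, from noise, service and rebalancing respectively. On a wide channel, $q_e+q_{\bar e}\le5\Lambda\tau\le c_e\tau$, so the second term of \eqref{eq:ell} is at most $\theta\tau$.

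Measure prices in units of $\theta\Lambda\tau$, and put $\xi=X/(\theta\Lambda\tau)$ and $\zeta=(1+\theta)\xi=X/(\kappa\tau)$. Then $0.6\le\zeta\le0.75$ and $0.4\le\xi\le0.75$. Up to an error of at most $(9+4\alpha)/\Lambda\le0.01$, the price $\ell_e$ is given by the middle row of the following table. The last row is the resulting range of $[\ell_e]^+$.
\[
\begin{array}{c|c|c|c|c|c}
f_0&\bar f_0&f_1,\ f_3&\bar f_1,\ \bar f_3&f_2&\bar f_2\\ \hline
\xi&-\xi&4+(1-\theta)\xi&4-\zeta&6+\zeta&6-(1-\theta)\xi\\
{[0.39,0.76]}&\{0\}&[3.99,4.76]&[3.24,3.41]&[6.59,6.76]&[5.24,6.01]
\end{array}
\]
Every arc costs less than $7$. A path between two vertices of a square that uses an edge outside the square has at least $38$ arcs. Indeed, one of its segments outside the square closes, with at most two edges of the square, to a cycle that is not a square. The free arcs lead from odd to even vertices, so no two are consecutive. Such a path therefore costs at least $19\cdot0.39>7$ and is not used.

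Within a square, the only alternative to an arc is the other way round. By the table, this costs more than $8$ for every arc except $f_2$. So every demand takes its direct arc, except that the demand on $f_2$ may take the \emph{detour} $\bar f_1,\bar f_0,\bar f_3$. The price of $f_2$ minus that of the detour is within $0.03$ of $3\zeta-2$. Hence the detour is taken if $\zeta\ge0.68$, and is not taken if $\zeta\le0.65$.

\textbf{Step 5 (The induction):} By Step 4, the load formulas in \eqref{eq:cone} hold at time $t+1$ with
\[
X(t+1)=X(t)+\Lambda-a_{f_2}(t)\,\mathbf 1\{\text{the detour is taken in slot }t\}.
\]
If the detour is not taken, the lower bound on $X$ persists because $\Lambda\ge\kappa$. If it is taken, then $\zeta>0.65$, and
\[
X(t+1)\ge0.65\,\kappa\tau+\Lambda-4\theta\tau\ge0.6\,\kappa(\tau+1).
\]
For the upper bound, let $t'$ be the last time in $[1,t]$ at which $\zeta<0.68$. It exists by the choice of $X(1)$. The detour is taken in slots $t'+1,\dots,t$, so
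\[
X(t+1)\le X(t')+\Lambda+\sum_{k=t'+1}^{t}\big(\Lambda-a_{f_2}(k)\big)\le0.68\,\kappa\tau+\theta\tau+2\theta(\tau+1)\le0.75\,\kappa(\tau+1).
\]
The middle inequality uses $\Lambda\le\theta\tau$, $\lambda_{f_2}\ge\Lambda$ and \eqref{eq:good}. Thus \eqref{eq:cone} holds at all times.

On our event, the narrow arc $f_1$ has $q_{f_1}(t)\ge(2\Lambda-\theta-1-2\delta)\tau\ge\Lambda\tau$ for all $t\geq1$. This proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:hop}}\label{app:hop}
\begin{proof}
The problem is in NP, since a basic feasible solution of the path linear program has polynomially many nonzero entries, each of polynomial bit size. We reduce from directed Hamiltonian path with prescribed ends $i_0\ne j_0$, which is NP-complete \cite{gj}.

\textbf{Construction:} Let the given digraph have $k$ vertices. Replace each vertex $v$ by a directed path $v^0v^1v^2v^3v^4$, and each arc $(u,v)$ by $(u^4,v^0)$. Call the result $F$, and put $L=5k-1$. The given digraph has a Hamiltonian path from $i_0$ to $j_0$ exactly when $F$ has one from $i_0^0$ to $j_0^4$.

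Give $v^l$ the level $l\in\mathbb Z_5$. Add hubs $o_0,\dots,o_4$, where $o_l$ has level $l$ and is joined to $o_{l+1}$ and to all vertices of $F$ of level $l$. Make these edges and the arcs of $F$ into channels. To each vertex $u$ so far, attach a pendant path of $L-3$ channels with far end $u'$, all of whose vertices have the level of $u$.

To \emph{request} an arc $(u,v)$ means to add $1$ to both $\lambda_{u'v}$ and $\lambda_{uu'}$. In any routing, these two units load the pendant path symmetrically. What remains is one unit from $u$ to $v$ on paths of at most three arcs. The demand consists of:
\begin{itemize}
\item one unit from $i_0^0$ to $j_0^4$, called the long payment;
\item a request for each arc of $F$ and for its reverse;
\item a request for each step of the walk that goes from $j_0^4$ to $o_4$, takes $L$ backward steps around the hubs to $o_0$, and ends at $i_0^0$.
\end{itemize}
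This is an integer circulation. Set every capacity to the total demand. Each pair with demand has an allowed path, so $\vlam\in\R$.

\textbf{Case 1:} Suppose that $F$ has the Hamiltonian path. Send the long payment along it. For each arc $(u,v)$ of this path, with $u$ of level $l$, send the request for $(u,v)$ along $u,o_l,o_{l+1},v$. Send all other requests directly. Each channel of $F$ then carries one unit in each direction, and so does each channel between $F$ and a hub. The $L$ forward steps around the hubs match the $L$ backward steps. So $\vlam\in\C$.

\textbf{Case 2:} Suppose that $F$ has no such path. Let $\omega_e\in\{-1,0,1\}$ be the change of level along $e$, so that $\omega_{\bar e}=-\omega_e$. Call the sum of $\omega$ along a path its \emph{rise}. A path of at most three arcs between the ends of $e$ has rise congruent to $\omega_e$ modulo $5$, and hence equal to $\omega_e$. So the requests have total rise $-L$ in every routing.

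An allowed path of rise $L$ from $i_0^0$ would consist of $L$ arcs with $\omega_e=1$. It would stay in $F$ and be Hamiltonian. So the long payment has rise at most $L-1$, and every routing satisfies
\begin{equation}\label{eq:gap}
\sum_e\omega_ey_e\le-1 .
\end{equation}
A symmetric load makes this sum zero, so $\vlam\notin\C$.

For the last assertion, use the deterministic arrivals $\mathbf a(t)=\vlam$. Then $n$, $c_{\max}$ and $\gamma$ are polynomial in $k$, and so is $\Gamma$. In Case 1, the bound \eqref{eq:sqrt} gives $\sum_eq_e(T)<T$ for $T>\Gamma^2$. In Case 2, \eqref{eq:gap} and the symmetry of service give $\sum_eq_e(T)\ge-\sum_e\omega_eq_e(T)\ge T$. Running the algorithm for polynomially many slots would therefore distinguish the two cases.
\end{proof}
\end{document}
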